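# The smallest margin: Sharp guarantees for huge jobs in the high-load M/G/n with heavy-tailed job sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** DynaSPLIT attains the response time tail of a single fast server in the M/G/n queue with regularly varying job sizes at high load, where at most one server's worth of capacity is spare. It guarantees a huge job all of the spare capacity except for a positive margin. This paper determines how small the margin can be, over all policies with the same tail. If huge jobs are guaranteed a service rate, a positive margin is necessary for tail index below 2, while above 2 a fixed division with zero margin works. If they are guaranteed only a completion time, and less than one server is spare, the transition moves from 2 to the golden ratio. On both sides of each transition we give a necessary and sufficient condition on a monotone margin. We also find the critical decay exponent for power-law margins under DynaSPLIT itself.

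## 1. Introduction

A scheduler facing heavy-tailed job sizes must finish its huge jobs quickly without delaying the many jobs that arrive in the meantime. This is hardest when little capacity is spare.

Consider the M/G/$n$ with $n\ge2$, regularly varying job sizes $S$ of index $\alpha>1$, and spare capacity $\delta:=n(1-\rho)\le1$. Li, Harchol-Balter, and Scheller-Wolf (2026a) came arbitrarily close to the *super-server tail* $\mathbb P[T>t]\sim\mathbb P[S>\delta t]$, the response time tail of SRPT on one server of speed $n$. Their policy DynaSPLIT (Li et al. 2026b) attains it. We call a policy with this tail *tail optimal*.

DynaSPLIT selects a large job, the *anchor*, and serves an anchor of size $z$ at rate at least $\delta-\varepsilon(z)$. The *margin* $\varepsilon(z)$ goes to the other jobs. Li et al. prove their theorem for a margin of order $1/\log z$. They also argue informally that the margin must be positive, so that no fixed division of the spare capacity can work.

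This paper finds the smallest possible margin. The claim about fixed divisions turns out to be true for $\alpha<2$ and false for $\alpha>2$. A second transition occurs at the golden ratio $\varphi=(1+\sqrt5)/2$. Table 1 summarizes the results.

**Table 1.** Achievable slack in the response time $z/\delta+\text{slack}$ that a tail optimal policy guarantees to jobs of size $z\to\infty$. Here $\mathbb P[S>x]\sim cx^{-\alpha}$, $\delta<1$, and margins are monotone. The last two rows are necessary and sufficient.

| | $1<\alpha<\varphi$ | $\varphi<\alpha<2$ | $\alpha>2$ |
|---|---|---|---|
| Li et al. (2026b) | $+\Theta(z/\log z)$ | $+\Theta(z/\log z)$ | $+\Theta(z/\log z)$ |
| Rate guarantee [**this paper**] | $+\omega(z^{1/\alpha})$ | $+\omega(z^{1/\alpha})$ | $-o(z^{(\alpha-1)/\alpha})$ |
| Deadline guarantee [**this paper**] | $+\omega(z^{1/\alpha})$ | $-o(z^{\alpha/(\alpha+1)})$ | $-o(z^{\alpha/(\alpha+1)})$ |

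### 1.1. Background: rate guarantees versus deadline guarantees

To compare all policies, we describe a margin by what it promises to a huge job. A *rate guarantee* promises that, after a bounded lag, the job never falls behind a job served at constant rate $\delta-\varepsilon(z)$. DynaSPLIT makes this promise. A *deadline guarantee* promises only the same completion time, so the policy may withhold service early and return it later.

### 1.2. The challenge of removing the margin

With zero margin, the other jobs form a critically loaded queue for as long as the huge job stays. Their backlog grows without bound in $z$. This alone does not spoil the tail, because huge jobs are rare. A scheduler can also choose where to keep the backlog: in many small jobs that each wait briefly, or in a few large jobs that wait a long time. A lower bound must cover every such choice.

### 1.3. Results and key ideas

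Theorems 1 and 2 give the last two rows of Table 1 for all regularly varying distributions with the stated indices. Theorem 3 treats DynaSPLIT itself. For $\alpha>2$, DynaSPLIT fails with margins that decay too fast, although the same policy with FCFS in place of SRPT needs no margin.

**Key idea: a budget of late jobs.** For a power law, jobs of size about $z$ have frequency $z^{-\alpha}$. A tail optimal policy can therefore let each of them delay only $o((z/u)^\alpha)$ other jobs by time $u$.

**Why the thresholds appear.** Among the jobs arriving in an interval of length $u$, the $N$ largest carry about $u^{1/\alpha}N^{1-1/\alpha}$ work. A deadline requires a backlog at one instant, so one interval can use the whole budget $N=(z/u)^\alpha$. The resulting exponent of $u$ is $1/\alpha-(\alpha-1)$, which changes sign at $\varphi$. A rate guarantee requires a sustained backlog, so $z/u$ intervals share the budget. The exponent becomes $(1-(\alpha-1)^2)/\alpha$, which changes sign at 2.

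**Analysis.** Section 4 makes this count rigorous for every policy. Section 5 constructs matching policies.

## 2. Problem Setting and Notation

### 2.1. Model and objective

**System.** There are $n\ge2$ unit-speed servers. Jobs arrive in a Poisson process of rate $\lambda$, with i.i.d. positive sizes that are known on arrival. The tail $\bar F(x):=\mathbb P[S>x]$ is regularly varying with index $-\alpha$, where $\alpha>1$. A policy gives each job a rate in $[0,1]$, with total rate at most $n$. Schedules are jointly stationary with the arrivals. Write
$$r:=\lambda\mathbf E[S],\qquad \delta:=n-r\in(0,1],\qquad r^{>y}:=\lambda\mathbf E[S;S>y],\qquad v(y):=\lambda\mathbf E[S^2;S\le y].$$

**Tagged job.** A typical job arrives at time 0. It has size $S$ and response time $T$, and it has received service $X(s)$ by time $s$. We write $\mathbb P_z$ for probability given $S=z$.

**Objective.** A policy is *tail optimal* if $\limsup_{t\to\infty}\mathbb P[T>t]/\bar F(\delta t)\le1$. By Lemma 2, the ratio then tends to 1, as it does for DynaSPLIT. Any other policy loses a constant factor to DynaSPLIT along a sequence of $t$, so it is not strongly tail optimal in the sense of Li et al. (2026b).

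**Guarantees.** A *margin* is a monotone function $\varepsilon$ with $\varepsilon(z)\to0$ and $\gamma(z):=\delta-\varepsilon(z)\in[\delta/2,1]$. It may be zero or negative.

**Definition 1.** A policy gives the *rate guarantee* with margin $\varepsilon$ if
$$\lim_{L\to\infty}\liminf_{z\to\infty}\mathbb P_z\big[X(s)\ge\min\{z,\gamma(z)(s-L)\}\text{ for all }s\ge0\big]=1.$$
It gives the *deadline guarantee* with margin $\varepsilon$ if
$$\lim_{L\to\infty}\liminf_{z\to\infty}\mathbb P_z\big[T\le L+z/\gamma(z)\big]=1.$$

The rate guarantee implies the deadline guarantee. Each implies the same guarantee with any larger margin.

### 2.2. Preliminaries: scales and concentration

Choose continuous increasing functions $b,p,q$ with
$$z\bar F(b(z))\to1,\qquad \bar F(p(z))\sim z\bar F(z),\qquad \bar F(q(z))\sim q(z)\bar F(z).$$
They are regularly varying with indices $1/\alpha$, $(\alpha-1)/\alpha$, and $\alpha/(\alpha+1)$.

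We use Potter's bounds and Karamata's theorem (Bingham et al. 1987). The latter gives three facts.

- For $k>\alpha$, both $\mathbf E[S^k;S\le y]$ and $\int_0^yu^{k-1}\bar F(u)\,du$ are $\Theta(y^k\bar F(y))$.
- For $0<k<\alpha$, so are $\mathbf E[S^k;S>y]$ and $\int_y^\infty u^{k-1}\bar F(u)\,du$. In particular, $r^{>y}=\Theta(y\bar F(y))$.
- For $\alpha\ge2$, the function $v$ is slowly varying and $y^2\bar F(y)=o(v(y))$.

Let $A_y(u,s]$ be the work arriving in $(u,s]$ in untagged jobs of size at most $y$. Let $\hat A_y(u,s]:=A_y(u,s]-(r-r^{>y})(s-u)$. If $m,\theta>0$ and $\theta v(y)e^{\theta y}\le m$, then for every $x$,
$$\mathbb P\Big[\sup_{u\le s}\{\hat A_y(u,s]-m(s-u)\}\ge x\Big]\le e^{-\theta x}.\tag{1}$$
Indeed, $e^w-1-w\le w^2e^w$ for $w\ge0$, so $\exp(\theta\hat A_y(u,s]-\theta m(s-u))$ is a supermartingale as $u$ decreases.

The positive constants $c,C$ may change from line to line. The symbols $O_p,o_p$ denote orders in probability.

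## 3. Policy Design and Proof Roadmap

### 3.1. The policies and the main results

We keep the anchor rule and the rates of DynaSPLIT, and vary the order of the other jobs.

**Definition 2 (Split$(\varepsilon,d)$, for $d\in[0,\infty]$).**

1. A job that finds the system empty becomes the anchor. When the anchor completes, the job of largest original size replaces it, with ties going to the earliest arrival.
2. The other jobs form a list. An arrival of size $x$ is placed directly behind the last job with remaining size at most $\max\{x,d\}$, or at the front if there is none.
3. With at most $n$ jobs present, each gets rate 1. Otherwise, an anchor of original size $z$ gets rate $\gamma(z)$, the first $n-1$ jobs on the list get rate 1, and the $n$th gets rate $1-\gamma(z)$.

Jobs on the list never change order. Rates are nonincreasing along the list, so it stays sorted by $\max\{R_j,d\}$, where $R_j$ is the remaining size. The case $d=0$ is DynaSPLIT, and $d=\infty$ makes the list FCFS.

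Busy cycles have finite mean. For large $y$, the sum $\sum_j[R_j+(n-1)(R_j-y)^+]$ has uniformly negative drift unless fewer than $n$ jobs are present, all with $R_j\le y$. From such a state, the system empties if no job arrives for $y$ time units.

**Theorem 1 (Rate guarantees).** *Let $\varepsilon$ be a margin.*

*(a) If $\alpha<2$, some tail optimal policy gives the rate guarantee with margin $\varepsilon$ if and only if $z\varepsilon(z)/b(z)\to\infty$. In that case DynaSPLIT with margin $\varepsilon$ is such a policy.*

*(b) If $\alpha>2$, such a policy exists if and only if $\liminf z\varepsilon(z)/p(z)\ge0$. In particular, the fixed division Split$(0,\infty)$ is tail optimal.*

**Theorem 2 (Deadline guarantees).** *Let $\delta<1$, and let $\varepsilon$ be a margin.*

*(a) If $\alpha<\varphi$, some tail optimal policy gives the deadline guarantee with margin $\varepsilon$ if and only if $z\varepsilon(z)/b(z)\to\infty$.*

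*(b) If $\alpha>\varphi$, such a policy exists if and only if $\liminf z\varepsilon(z)/q(z)\ge0$.*

**Theorem 3 (Critical exponent of DynaSPLIT).** *For $\kappa>0$, let $\varepsilon_\kappa(z):=\frac\delta2(1+z)^{-\kappa}$. DynaSPLIT with margin $\varepsilon_\kappa$ is tail optimal if $\kappa<\kappa^\star$ and is not if $\kappa>\kappa^\star$, where*
$$\kappa^\star:=\frac{\alpha-1}{\alpha}\quad\text{for }\alpha\le2,\qquad \kappa^\star:=\frac{(\alpha-1)^2}{\alpha(2\alpha-3)}\quad\text{for }\alpha\ge2.$$

### 3.2. Proof roadmap

**Lower bounds.** Huge jobs account for the whole super-server tail, so other jobs are rarely late. This bounds moments of the response times of the jobs that follow a huge job. Too small a margin forces a backlog that violates these bounds.

**Rate guarantees.** It suffices to bound the delay of small jobs. Under FCFS, a long delay essentially requires two big jobs or one extremely big job. Under SRPT, we multiply the probability that a big job is nearby by the probability of an independent fluctuation among small jobs.

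**Deadline guarantees.** We simulate a Split policy and let the anchor borrow service just before it finishes. The loan is repaid from the capacity that its early departure frees.

## 4. Proof of the Lower Bounds

Fix a tail optimal policy throughout this section.

### 4.1. Step 1: Few jobs can be late

**Lemma 1 (Charging).** *Let $I$ be a set of sizes, and let $G$ be the event that no job with size in $I$ arrives in $(0,H]$. Fix a condition on a job's size and response time, and let $N$ count the arrivals in $(0,H]$ that satisfy it. Then $\mathbf E[N;S\in I,G]$ is at most the probability that the tagged job satisfies it.*

*Proof.* Consider each job with size in $I$ that is followed by no other such job for $H$ time units. Let it send one unit to each qualifying job that arrives during that time. A job receives at most one unit, since the sender must be the latest earlier job with size in $I$. By stationarity, a typical job sends and receives the same amount on average. ∎

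**Lemma 2.** *As $u\to\infty$, $\mathbb P[T>u]\sim\bar F(\delta u)$ and $\mathbb P[T>u,\,S\le\delta u]=o(\bar F(u))$.*

*Proof.* Fix $\eta\in(0,1)$, and take $I=((1+\eta)\delta u,\infty)$ and $H=u$. Choose $y$ and $c\in(0,1)$ with $(1-c)(r-r^{>y})>r-\eta\delta/2$. Let $E$ be the event that $G$ holds and $A_y(0,(1-c)u]\ge(r-\eta\delta/2)u$. It is independent of $S$, and $\mathbb P[E]\to1$.

Suppose that $E$ holds, $S\in I$, and $T\le u$. The other jobs then get at most $(r-\eta\delta)u$ service during $[0,u]$. So at least $\eta\delta u/(2y)$ of the jobs counted in $E$ remain at time $u$, each with response time above $cu$. By Lemma 1,
$$\mathbb P[S\in I,T\le u,E]\le\frac{2y}{\eta\delta u}\,\mathbb P[T>cu]=o(\bar F(u)).$$
Hence $\mathbb P[T>u,S>\delta u]\ge((1+\eta)^{-\alpha}-o(1))\bar F(\delta u)$. Letting $\eta\downarrow0$ and using tail optimality proves both claims. ∎

For the rest of the section, condition on $S\in(z,2z]$ and let $z\to\infty$. Evaluate $b,p,q$ at $z$, and put $H:=5z/\delta$. The *followers* are the jobs arriving in $(0,H]$. They have arrival times $\tau_i$, sizes $S_i$, and response times $T_i$. We have
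$$\max_iS_i=O_p(b),\qquad \sum_iS_i^k=O_p(b^k)\quad\text{for }k>\alpha.\tag{2}$$
The first bound follows from the definition of $b$. The second follows from the first, since $\mathbf E\sum_iS_i^k\mathbf 1\{S_i\le Kb\}=O(b^k)$ for each $K$.

**Lemma 3 (Delay budget).**

*(i) For $k>\alpha$, $\ \sum_i\min\{T_i,H\}^k=o_p(z^k)$.*

*(ii) For $0<k<\alpha$ and $a=a(z)$ with $a/b\to\infty$, $\ \sum_iT_i^k\mathbf 1\{T_i>a\}=o_p\big(a^k\bar F(a)/\bar F(z)\big)$.*

*Proof.* Let $N(u)$ count followers with $T_i>u$ and $S_i\le\delta u$. Take $I=(z,2z]$, so that $\mathbb P[G]\to1$. Under our conditioning, Lemmas 1 and 2 give
$$\mathbf E[N(u);G]\le h(u)\bar F(u)/\bar F(z),$$
where $h$ is bounded, does not depend on $z$, and tends to 0 at infinity.

The sum in (i) is at most $\sum_i(S_i/\delta)^k+\int_0^Hku^{k-1}N(u)\,du$. The first term is $o_p(z^k)$ by (2). The second has mean $o(z^k)$ on $G$, by Karamata's theorem.

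In (ii), all $S_i\le\delta a$ with probability tending to 1. The sum then equals $a^kN(a)+\int_a^\infty ku^{k-1}N(u)\,du$, and Karamata's theorem applies again. ∎

### 4.2. Step 2: A small margin forces a backlog

Let $B(s)$ be the total original size of the followers present at time $s$. Let $D:=L+S/\gamma(S)$, which lies in $[z,H]$ for fixed $L$ and large $z$.

**Lemma 4 (Forced backlog).** *Suppose one of the following holds.*

*(i) $\alpha<2$, $f=b$, and $z\varepsilon(z)/b(z)$ does not tend to $+\infty$.*

*(ii) $f$ is regularly varying with index above $\max\{1/\alpha,1/2\}$, and $\liminf z\varepsilon(z)/f(z)<0$.*

*Then there are $L$, $c>0$, and a sequence $z\to\infty$ with the following property. Under the rate guarantee, $B(s)\ge cf(z)$ for all $s\in[z/2,z]$ with probability at least $c$. Under the deadline guarantee, $B(D)\ge cf(z)$ with probability at least $c$.*

*Proof.* Let $\hat A(s)$ be the work arriving in $(0,s]$ minus $rs$. Followers get at most $ns-X(s)$ service by time $s$. So whenever $X(s)\ge\gamma(S)(s-L)$,
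$$B(s)\ge\hat A(s)-\varepsilon(S)s-L.\tag{3}$$
For large $L$, with probability as close to 1 as we wish, the rate guarantee gives (3) on $[z/2,z]$ and the deadline guarantee gives it at $D$.

*Case (i).* By monotonicity, there is $K\ge0$ such that $\varepsilon(S)H\le Kb$ for all $S\in(z,2z]$, along a sequence of $z$. We have $Hv(b)=O(b^2)$ and $Hr^{>b}=O(b)$. By Kolmogorov's inequality, $A_b(0,s]-rs\ge-Cb$ on $[0,H]$ with probability at least $1/2$. Independently, a job larger than $(K+C+2)b$ arrives in $(0,z/2]$ with probability bounded away from 0. On these two events, the right side of (3) is at least $b$ on $[z/2,H]$ for large $z$.

*Case (ii).* By monotonicity, $\varepsilon(S)\le-cf(z)/z$ for all $S\in(z,2z]$, along a sequence of $z$. The Marcinkiewicz–Zygmund strong law gives $\hat A(s)=o(s^\beta)$ almost surely for every $\beta>\max\{1/\alpha,1/2\}$. Hence $\sup_{s\le H}|\hat A(s)|=o_p(f(z))$, and (3) gives the claim. ∎

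### 4.3. Step 3: The backlog exceeds the budget

**Proposition 1.** *The conditions in Theorem 1 are necessary.*

*Proof.* By Cauchy–Schwarz,
$$\int_0^HB(s)\,ds\le\sum_iS_i\min\{T_i,H\}\le\Big(\sum_iS_i^2\Big)^{1/2}\Big(\sum_i\min\{T_i,H\}^2\Big)^{1/2}.$$
For $\alpha<2$, this is $o_p(zb)$, by (2) and Lemma 3(i) with $k=2$. If the condition failed, this would contradict Lemma 4(i).

For $\alpha>2$, we have $\sum_iS_i^2=O_p(z)$ and $p/b\to\infty$. For each $\eta>0$, Lemma 3(ii) with $a=\eta p$ gives
$$\sum_iT_i^2\le\lambda H\eta^2p^2+o_p(zp^2).$$
So the integral is $o_p(zp)$. If the condition failed, this would contradict Lemma 4(ii) with $f=p$. ∎

**Proposition 2.** *The conditions in Theorem 2 are necessary.*

*Proof.* Consider followers with $\tau_i\le D$, and let $g_i:=D-\tau_i$ be their ages. A follower present at $D$ has $\min\{T_i,H\}\ge g_i$. For any increasing $\psi\ge0$, it therefore satisfies
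$$S_i\le S_i\mathbf 1\{S_i>\psi(g_i)\}+\psi(\min\{T_i,H\}).\tag{4}$$

*Case $\alpha<\varphi$.* Since $\alpha(\alpha-1)<1$, we can choose $k$ with $\alpha<k<1/(\alpha-1)$. Choose also $0<\beta'<\alpha-1<\beta<1/k$. Let $\psi(g):=Kb(g/z)^k$, where $K\ge1$.

For large $z$, Potter's bounds give $r^{>xb}\le Cr^{>b}\max\{x^{-\beta},x^{-\beta'}\}$. This holds for all $x>0$, because $r^{>y}\le r$ covers the range where $xb$ is bounded. Since $k\beta<1$ and $zr^{>b}=O(b)$, the first terms in (4) have total mean at most
$$\int_0^Hr^{>\psi(g)}\,dg\le CK^{-\beta'}b.$$
The second terms sum to $o_p(b)$ by Lemma 3(i). As $K$ is arbitrary, $B(D)=o_p(b)$. Lemma 4(i) now shows that the condition is necessary.

*Case $\alpha>\varphi$.* Now we can choose $k$ with $1/(\alpha-1)<k<\alpha$. Also $\alpha/(\alpha+1)>\max\{1/\alpha,1/2\}$, so $q/b\to\infty$.

Fix $\eta>0$. Followers with $g_i\le\eta q$ have mean total size at most $r\eta q$. To the others apply (4) with $\psi(g):=K(g/q)^k$. The first terms have total mean at most
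$$q\int_\eta^\infty r^{>Kx^k}\,dx.$$
The integral is finite because $k(\alpha-1)>1$, and it tends to 0 as $K\to\infty$. By Lemma 3(ii) with $a=\eta q$, the second terms sum to $o_p(\bar F(q)/\bar F(z))=o_p(q)$. Letting $K\to\infty$ and then $\eta\downarrow0$ gives $B(D)=o_p(q)$. Lemma 4(ii) with $f=q$ completes the proof. ∎

## 5. Proof of Tail Optimality

### 5.1. Large jobs: the guarantee suffices

**Lemma 5.** *Split$(\varepsilon,d)$ gives the rate guarantee with margin $\varepsilon$. It is tail optimal if, for some $\eta>0$,*
$$\mathbb P[T>t,\,S\le\eta t]=o(\bar F(t)).\tag{5}$$

*Proof.* The anchor found at time 0 leaves by time $L$ if its remaining size is at most $\delta L/2$. This has probability tending to 1 as $L\to\infty$. For fixed $L$, the probability that another job of size at least $z$ is present at time 0, or arrives by $L$, tends to 0 as $z\to\infty$. Apart from these exceptions, a tagged job of size $z>L$ becomes the anchor by time $L$. It then has rate at least $\gamma(z)$, which proves the guarantee.

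For each $\eta'>0$, it follows that $\mathbb P_z[T>t]\to0$ uniformly over $\eta t<z\le(1-\eta')\delta t$. With (5), this gives $\mathbb P[T>t]\le\bar F((1-\eta')\delta t)+o(\bar F(t))$. Let $\eta'\downarrow0$. ∎

### 5.2. Small jobs: a long delay needs a big job

Call a time *$a$-bad* if a job of original size above $a$ is present. Let $\Lambda:=16n/\delta^2$. Consider an auxiliary unit-speed queue to which each untagged job of size $x>a$ brings work $\Lambda x$. Let $V_a(s)$ be its stationary workload just before $s$. It depends only on jobs larger than $a$, and $\mathbb P[V_a(s)>0]=\Lambda r^{>a}$ for large $a$.

The next lemma is a pathwise form of Lemmas 1 and 2 of Li et al. (2026b). It allows a tagged job of size at most $a$.

**Lemma 6.** *Under Split$(\varepsilon,d)$, suppose $V_a(s)=0$. Then no job larger than $a$ is present just before $s$, and at most a fraction $\delta/(4n)$ of any interval $[u,s]$ is $a$-bad.*

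*Proof.* Within $2a/\delta$ of the start of a bad period, any anchor of size at most $a$ has left. All later anchors in that period are larger than $a$. So any initial part of a bad period has length at most $2a/\delta+2W/\delta\le4W/\delta$, where $W$ is the work of jobs larger than $a$ that arrives in that part.

Since $V_a(s)=0$, such work arriving in any $[u',s)$ is at most $(s-u')/\Lambda$. If $u$ lies in a bad period, let $u'$ be its start, and otherwise let $u'=u$. The bad time in $[u',s]$ is at most $\delta(s-u')/(4n)$. Removing the bad interval $[u',u]$ gives the second claim. Taking $u$ close to $s$ gives the first. ∎

**Lemma 7.** *Under Split$(\varepsilon,d)$, for small enough $\eta$ and $a=\eta t$, we have $\mathbb P[T>t,\,S\le a,\,V_a(t)=0]=o(\bar F(t))$.*

*Proof.* Call jobs of original size at most $a$ *small*. Let $u\le0$ be the supremum of the negative times with fewer than $n$ small jobs present. The untagged small work at $u$ is at most $na$.

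On the stated event, fewer than $n$ jobs are present for at most $a$ time units in $(u,t]$, since the tagged job has rate 1 at those times. At all other times that are not $a$-bad, small jobs get total rate $n$. Lemma 6 gives
$$(n-\delta/4)(t-u)-na\le(n+1)a+A_a(u,t].$$
If $(2n+1)\eta\le\delta/4$, then $\hat A_a(u,t]-\frac\delta4(t-u)\ge\frac\delta4t$.

Apply (1) with $\theta=c(\log t)/a$ and $c=\min\{\alpha-1,1\}/2$. Its hypothesis holds because $\theta v(a)e^{\theta a}\to0$. The resulting bound $t^{-c\delta/(4\eta)}$ is $o(\bar F(t))$ for small $\eta$. ∎

### 5.3. FCFS: no margin is needed above 2

**Proposition 3.** *If $\alpha>2$, $\varepsilon\le0$, and $z\varepsilon(z)=o(p(z))$, then Split$(\varepsilon,\infty)$ is tail optimal.*

*Proof.* Put $a=\eta t$ and $\zeta:=K_t\,p^{-1}(t)$, where $K_t\to\infty$ slowly enough. Since $p^{-1}$ has index $\alpha/(\alpha-1)\in(1,2)$, there is $c>0$, depending only on $\alpha$, such that for large $t$,
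$$r^{>\zeta}=o(\bar F(t)),\qquad \sup_{z\le\zeta}z|\varepsilon(z)|\le a,\qquad t\ll\zeta\le t^{2-2c}.$$

*Step 1: Discard exceptional events.* If $V_a(0)>0$, let $\sigma$ be the start of the current auxiliary busy period, and let $J$ be the job that started it. Write $\lambda_a:=\lambda\bar F(a)$ and $\rho_a:=\Lambda r^{>a}$. The probability that $V_a(0)>0$ and $J$ is the only job larger than $a$ to arrive in $[\sigma,0]$ is
$$(1-\rho_a)\lambda\mathbf E\Big[\int_0^{\Lambda S}e^{-\lambda_as}ds;\,S>a\Big]\ge\rho_a-\rho_a^2-\lambda_a\lambda\Lambda^2\mathbf E[S^2;S>a].$$
So the event that $V_a(0)>0$ and a second such job arrives in $(\sigma,2a/\delta]$ has probability at most
$$\rho_a^2+\lambda_a\lambda\Lambda^2\mathbf E[S^2;S>a]+2a\rho_a\lambda_a/\delta=O(t^2\bar F(t)^2)=o(\bar F(t)).$$
We discard it. We also discard the event that a job of some size $z>\zeta$ arrived in $[-\Lambda z,0]$, which has probability at most $\Lambda r^{>\zeta}$.

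Two possibilities remain. If $V_a(0)=0$, set $\sigma=0$; there is no job $J$. Otherwise $J$ has size $z\le\zeta$ and $|\sigma|\le\Lambda\zeta$. By Lemma 6, $J$ finds no other job larger than $a$. It therefore spends at most $2a/\delta$ on the list. It spends at most $z/\delta$ as the anchor.

*Step 2: Bound the small work found on arrival.* Define $u$ as in Lemma 7. On the part of $(u,0)$ before $\sigma$, small jobs get average rate at least $r+3\delta/4$, by Lemma 6. After $\sigma$, they get at least $r-1$ while $J$ is on the list, $r+\varepsilon(z)$ while it is the anchor, and $n$ once it has left. With $m:=a/\zeta\to0$, their total service is at least
$$r|u|+\tfrac{3\delta}4(\sigma-u)^+-3a/\delta\ \ge\ (r+m)|u|-(\Lambda+3/\delta)a.$$
The small work $W$ found by the tagged job thus satisfies
$$W\le(n+\Lambda+3/\delta)a+\sup_{u\le0}\{\hat A_a(u,0]-m|u|\}.$$
Apply (1) with $\theta=c(\log t)/a$. Its hypothesis holds because $v$ is bounded and $\zeta\le t^{2-2c}$. The supremum exceeds $t/2$ with probability at most $t^{-c/(2\eta)}$.

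*Step 3: Bound the response time.* Whenever the tagged job has rate below $\delta/2$, an earlier job heads the list and has rate 1. For $S\le a$, this gives $T\le2a/\delta+W+2a/\delta$, where the last term accounts for $J$. Small $\eta$ now gives (5). ∎

### 5.4. SRPT: the smallest margin suffices below 2

Let $d<\infty$, $\varepsilon\ge0$, and $y\ge d$. Write $\mu(s):=r+\varepsilon(z)$ when the anchor at time $s$ has size $z$. Call a job *relevant* if it is on the list with remaining size at most $y$. Relevant jobs form a prefix of the list. Let $W_y(s)$ be their remaining work.

**Lemma 8.** *For each $s$ there is $u\le s$ with*
$$W_y(s)\le ny+A_y(u,s]-\int_u^s\mu.\tag{6}$$
*If $S\le y$ and $T>t$, there is $u\le0$ with $\int_u^t\mu\le A_y(u,t]+K_0y$, where $K_0:=n+1+2n/\delta$.*

*Proof.* Let $u$ be the supremum of the times up to $s$ with fewer than $n$ relevant jobs. At $u$ there are at most $n$, since jobs arrive singly and only the first $n$ jobs on the list can shrink. After $u$, relevant jobs get the list's entire rate $\mu$, and new ones appear only by arrival. This proves (6).

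For all but $2y/\delta$ time units in $[0,t]$, the tagged job is on the list in position $n$ or later. The rate $\mu$ then goes to it and to jobs ahead of it. Their total work is at most $y+W_y(0-)+A_y(0,t]$. Combine this with $\mu\le n$ and with (6) at time $0-$. ∎

**Proposition 4.** *For $d<\infty$, Split$(\varepsilon,d)$ is tail optimal in each of these cases:*

*(i) $\alpha<2$ and $z\varepsilon(z)/b(z)\to\infty$;*

*(ii) $\alpha\ge2$ and $\varepsilon=\varepsilon_\kappa$ with $0<\kappa<\kappa^\star$.*

*Proof.* Take $\eta<1$ from Lemma 7. Put $a_j:=2^j\eta t$ and $e_j:=\varepsilon(a_{j+1})$ for $j\ge0$. If $V_{a_0}(t)>0$, then almost surely some $j$ has $V_{a_j}(t)>0=V_{a_{j+1}}(t)$.

Fix $y_0\ge\max\{d,1\}$ with $v(y_0)>0$, and let $Y:=\max\{S,y_0\}$. Condition on $S\le a_0$ and $Y=y$, with $t$ large enough that $y\le a_0$. Put $m_j(y):=(e_j+r^{>y})/4$.

If $V_{a_{j+1}}(t)=0$, Lemma 6 gives $\int_u^t\mu\ge(r+e_j/2)(t-u)$. By Lemma 8, $T>t$ then implies
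$$\sup_{u\le t}\{\hat A_y(u,t]-m_j(y)(t-u)\}\ge m_j(y)t-K_0y.$$
This event depends only on jobs of size at most $y$, so it is independent of $\{V_{a_j}(t)>0\}$. Apply (1) with $\theta=\min\{1/y,\ m_j(y)/(3v(y))\}$. Together with Lemma 7, this gives
$$\mathbb P[T>t,S\le\eta t]\le o(\bar F(t))+C\sum_{j\ge0}r^{>a_j}Q_j,\tag{7}$$
where
$$Q_j:=\mathbf E\Big[\exp\Big(-ct\min\Big\{\frac{m_j(Y)}Y,\frac{m_j(Y)^2}{v(Y)}\Big\}\Big);\,Y\le t\Big].$$

In case (i), $v(y)\le Cyr^{>y}$ and $r^{>y}\ge\lambda y\bar F(y)$ for $y\ge y_0$. Hence
$$Q_j\le\mathbf E\big[\exp\big(-ct(e_j/Y+\bar F(Y))\big)\big].$$
Regular variation gives $\mathbb P[\bar F(Y)\le x]\le Cx$ for all $x>0$. Therefore $\mathbf E[e^{-ct\bar F(Y)}]\le C/t$, and $tQ_j\le C$ for all $j$. Splitting at $Y=Kb(t)$ gives, for large $t$,
$$tQ_j\le C\exp\Big(-\frac{cte_j}{Kb(t)}\Big)+t\bar F(Kb(t)).$$
For fixed $j$, the right side tends to $K^{-\alpha}$. As $K$ is arbitrary, $tQ_j\to0$. Potter's bounds give $r^{>a_j}\le C2^{-j(\alpha-1)/2}t\bar F(t)$. By dominated convergence, the sum in (7) is $o(\bar F(t))$, which proves (5).

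Appendix A evaluates (7) in case (ii). ∎

### 5.5. Borrowing service: deadlines above the golden ratio

**Proposition 5.** *Suppose $\delta<1$, $\alpha>\varphi$, $\varepsilon\le0$, and $z\varepsilon(z)=o(q(z))$. Then some tail optimal online policy gives the deadline guarantee with margin $\varepsilon$.*

*Proof.* We have $\kappa^\star>1/(\alpha+1)$. For $\alpha\le2$, this is equivalent to $\alpha>\varphi$. For $\alpha\ge2$, the identity $9(\alpha-1)^2-4\alpha(2\alpha-3)=(\alpha-3)^2$ gives $\kappa^\star\ge4/9$.

Choose $\kappa\in(1/(\alpha+1),\kappa^\star)$. Since $\delta<1$, we can choose $d<\infty$ with $r-r^{>d}>n-1$. Let $w(z)$ be the geometric mean of $q(z)$ and $z(\varepsilon_\kappa(z)-\varepsilon(z))$. Then
$$z^{1-\kappa}+z|\varepsilon(z)|=o(w(z)),\qquad w(z)=o(q(z)).$$

*The policy.* Simulate Split$(\varepsilon_\kappa,d)$ on the same arrivals. This *virtual* system is tail optimal by Proposition 4. The real system copies its rates, except during windows. A window opens when a virtual anchor of size $z$ has remaining size exactly $w=w(z)$, provided $w\ge2d/(1-\delta)$. It has three phases.

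1. *Borrow*, for $w/2$ time units. Jobs of size at most $d$ that arrive in this phase are *lenders*. Whenever their total virtual rate $\ell$ exceeds $n-1$, scale their rates down to total $n-1$ and give the difference to the anchor.
2. *Wait.* Copy the virtual rates until the real anchor completes.
3. *Repay.* Give the anchor's virtual rate to the lenders that are owed service, one at a time, until the virtual anchor completes.

*Feasibility.* The anchor's virtual rate plus $\ell$ is at most $n$, so its real rate is at most 1. Phase 2 therefore lasts at least $w/2\ge d/(1-\delta)$.

A lender that is owed service was among the first $n$ jobs on the virtual list during phase 1. No later arrival passes it, because its size is at most $d$. It keeps a virtual rate of at least $1-\delta$, so it leaves the virtual system by the start of phase 3. Repayment thus never gives a job a rate above 1.

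When phase 3 starts, the total loan equals the anchor's virtual remaining size. The two systems therefore coincide when the window closes, at most $2w/\delta$ after it opened.

*Tail optimality.* Only lenders can finish later than in the virtual system, and those that do have response time at most $2w/\delta$. Poisson arrivals see time averages, so
$$\mathbb P[T>t]\le\mathbb P[T^{\rm virtual}>t]+\lambda\mathbf E[w(S);\,w(S)>\delta t/2].$$
The definition of $q$ gives $\mathbb P[q(S)>t]\sim\bar F(t)/t$. Since $w=o(q)$ is bounded on bounded sets, $\mathbb P[w(S)>t]=o(\bar F(t)/t)$. Integrating this tail shows that the last term is $o(\bar F(t))$.

*The deadline.* As in Lemma 5, a tagged job of large size $z$ becomes the virtual anchor by time $L$, with probability close to 1 for large $L$. It then opens a window, and it completes virtually by time $L+z/(\delta-\varepsilon_\kappa(z))$. The window opens at a stopping time, so its lenders bring work $(r-r^{>d}+o_p(1))w/2$.

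By (6), the lenders' virtual remaining work at time $s$ is at most $nd+U(s)$, where $U(s):=\sup_{u\le s}\{A_d(u,s]-r(s-u)\}$. By (1) with $m=r^{>d}$, $U(s)$ has an exponential tail. Also $U(s)\le U(\lceil s\rceil)+r$. So the maximum of $U$ over $[0,L+2z/\delta]$ is $O_p(\log z)=o_p(w)$.

The lenders thus get virtual service $(r-r^{>d}+o_p(1))w/2$ in phase 1, and real service at most $(n-1)w/2$. With probability tending to 1, the loan is at least $cw$. The real job then finishes at least $cw$ before the virtual one. This meets the deadline, since $z/(\delta-\varepsilon_\kappa(z))-z/\gamma(z)=o(w)$. ∎

### 5.6. Completing the proofs

*Proof of Theorems 1 and 2.* Necessity is Propositions 1 and 2. Sufficiency in both parts (a) follows from Lemma 5 and Proposition 4(i). In both parts (b), replace a nonnegative margin by 0. Then apply Lemma 5 and Proposition 3 for Theorem 1, and Proposition 5 for Theorem 2. ∎

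*Proof of Theorem 3.* For $\alpha<2$, this follows from Theorem 1(a) and Lemma 5. For $\alpha\ge2$, sufficiency is Proposition 4(ii), and Appendix A proves failure for $\kappa>\kappa^\star$. ∎

## 6. Related Work

**Critical load.** Apart from DynaSPLIT, the closest work is that of Blanchet and Murthy (2015) on the half-loaded two-server FCFS queue, which corresponds to $n=2$ and $\delta=1$. They find a transition at $\alpha=2$ in its waiting time tail. With finite variance, long waits come from two big jobs or one extremely big job, and Proposition 3 follows this division. Their result concerns one policy, whereas Theorem 1 concerns all policies at every high load. Borst et al. (2003) study how guaranteed rates affect heavy-tailed workloads under generalized processor sharing.

**Lower bounds.** Wierman and Zwart (2012) show that a single server with a near-optimal tail must keep serving new arrivals while a huge job is present. Yu and Scully (2024, Appendix A) use this to identify the tail constant. Lemma 2 is a multi-server form of that argument, which limits the backlog to $o(z)$. The rest of Section 4 finds the sharp scales below $z$.

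**Techniques.** The rate guarantee is a probabilistic form of the latency-rate guarantee of Stiliadis and Varma (1998). Lemma 8 adapts the relevant-work arguments of Grosof et al. (2018) and Li et al. (2026b). Scheduling against a simulated system is a familiar device; see Friedman and Henderson (2003).

## 7. Conclusion

The conflict that motivates DynaSPLIT has three regimes when $\delta<1$. For $\alpha>2$, a tail optimal policy can give huge jobs the entire spare capacity throughout their stay. For $\varphi<\alpha<2$, it cannot guarantee this rate, but it can make up the difference just before they finish. For $\alpha<\varphi$, it cannot guarantee even the completion time, and DynaSPLIT works with every margin that any policy can support.

The critical cases are not settled here: $\alpha=2$ in Theorem 1, $\alpha=\varphi$ in Theorem 2, and $\kappa=\kappa^\star$ with $\alpha\ge2$ in Theorem 3.

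## Appendix A. The Critical Exponent for $\alpha\ge2$

Here $\kappa^\star\le1/2$. Put
$$\chi:=\frac{\alpha-1}{2\kappa}+\frac{\alpha}{2(\alpha-1)}.$$
Then $\chi>\alpha$ for $\kappa<\kappa^\star$, and $\chi<\alpha$ for $\kappa>\kappa^\star$.

*Proof of Proposition 4(ii).* Fix a small $\nu>0$. Outcomes on which the minimum in $Q_j$ exceeds $t^{\nu-1}$ contribute $O(e^{-ct^\nu})$ to (7). Since $v$ is slowly varying, the other outcomes fall into two cases.

In the first case, $Y\ge e_jt^{1-\nu}/4$. By Potter's bounds, the contribution is at most
$$C\sum_ja_j^{1-\alpha+\nu}\big(a_j^{-\kappa}t^{1-\nu}\big)^{-\alpha+\nu}\le t^{-\alpha+(1-\alpha+\kappa\alpha)+O(\nu)}.$$
Here $1-\alpha+\kappa\alpha<0$, because $\kappa<1/2$.

In the second case, both $e_j$ and $r^{>Y}$ are at most $t^{-1/2+\nu}$. This requires $a_j\ge t^{1/(2\kappa)-O(\nu)}$ and $Y\ge t^{1/(2(\alpha-1))-O(\nu)}$. The contribution is at most $t^{-\chi+O(\nu)}$.

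For small $\nu$, both contributions are $o(\bar F(t))$, which proves (5). ∎

*Proof that DynaSPLIT fails for $\kappa>\kappa^\star$.* Let $y\to\infty$, and set
$$t:=\frac{v(y)}{(r^{>y})^2},\qquad \sigma:=\sqrt{tv(y)}=tr^{>y},\qquad z:=3\max\{t,t^{1/(2\kappa)}\}.$$
Then $t=y^{2(\alpha-1)+o(1)}$ and $t\varepsilon_\kappa(z)\le\sqrt t\le C\sigma$. Since $y^2\bar F(y)=o(v(y))$, we also have $y=o(\sigma)$ and $t\bar F(y)\to\infty$.

Suppose a job larger than $z$ starts a busy cycle at time 0. It is the anchor throughout $[0,z]$, so the list gets total rate at most $r+\varepsilon_\kappa(z)$. For $s\in[t,z-t]$, let $E_s$ be the event that
$$A_y(s-t,s']-(r+\varepsilon_\kappa(z))(s'-s+t)>ny\quad\text{for all }s'\in[s,s+t].$$
The left side is at least $\hat A_y(s-t,s']-C\sigma$. So, for large $y$, $E_s$ occurs if $\hat A_y(s-t,s]\ge(C+3)\sigma$ and $\hat A_y(s,s']\ge-2\sigma$ for all such $s'$. These two events are independent. The first has probability bounded away from 0 by the central limit theorem, since the jumps are $o(\sigma)$. The second has probability at least $3/4$ by Kolmogorov's inequality.

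On $E_s$, more than $n$ jobs of size at most $y$ are on the list throughout $[s,s+t]$. A job larger than $y$ that arrives at time $s$ therefore has response time above $t$. Such arrivals are independent of $E_s$. The mean number of jobs in a cycle is finite, so the renewal-reward theorem gives
$$\mathbb P[T>t]\ge c\,z\bar F(z)\bar F(y).$$
If $\kappa\ge1/2$, then $z=3t$, and the right side is at least $c\,t\bar F(y)\bar F(t)$. If $\kappa^\star<\kappa<1/2$, it equals $t^{-\chi+o(1)}$. In both cases $\mathbb P[T>t]/\bar F(\delta t)$ is unbounded. ∎
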